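\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\cA{\mathcal A}\def\cD{\mathcal D}\def\cE{\mathcal E}\def\cJ{\mathcal J}
\def\cK{\mathcal K}\def\cL{\mathcal L}\def\cO{\mathcal O}\def\cP{\mathcal P}
\def\mE{\mathbb E}\def\mH{\mathbb H}\def\mM{\mathbb M}\def\mP{\mathbb P}
\def\mR{\mathbb R}\def\mS{\mathbb S}
\def\ve{\varepsilon}
\DeclareMathOperator\Leb{Leb}
\DeclareMathOperator\Prob{Prob}
\DeclareMathOperator\Id{Id}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\diver{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Two-sided error estimates for semi-discrete incompressible geodesics,\\ without regularity of the pressure}
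\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mérigot and Mirebeau compute generalized geodesics between volume preserving maps with $N$ particles, $T$ time steps and a penalization $\lambda$. For a Lipschitz pressure gradient, they show that their discrete energy exceeds the least action by at most $\cO(T\lambda h^2)$, with $h=N^{-1/(2d)}$ in dimension $d\geq2$. We remove the assumption on the pressure and obtain, uniformly in $T$, the optimal scale $h=N^{-1/d}$, up to a logarithmic factor if $d=2$. On boxes and smooth convex domains we then bound the error from both sides, time discretization included. The part of the error which grows with $\lambda$ is a constant of the scheme, which we identify exactly. As a consequence, the action of the discrete minimizers converges at an explicit rate, and no upper bound on the penalization is needed.
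\end{abstract}

\section{Introduction}

Euler's equations for an ideal fluid in a container $X\subset\mR^d$,
\begin{align*}
\partial_tv+(v\cdot\nabla)v&=-\nabla p,&\diver v&=0,
\end{align*}
describe the $L^2$ geodesics of the group of volume preserving diffeomorphisms \cite{Arn66}. We consider the boundary value problem, in which the initial and final configurations are prescribed. In this paper $X$ is the closure of a bounded connected Lipschitz open set, and integrals over $X$ refer to its normalized Lebesgue measure $\Leb$. We write $\|\cdot\|$ for $L^2(X)$ norms, $\mM:=L^2(X,\mR^d)$, and $\mS\subset\mM$ for the set of maps which preserve $\Leb$.

Two maps $s_*,s^*\in\mS$ are not always joined by a shortest path \cite{Shn94}. Brenier's relaxation \cite{Bre89} restores existence by using generalized flows, which are probability measures on $\Omega:=C^0([0,1],X)$. With $e_t(\omega):=\omega(t)$ and $\cA(\omega):=\int_0^1|\dot\omega|^2dt$, the least action, or squared relaxed distance, is
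\begin{align}
\label{eq:Relaxed}
\cD&:=\min_{\mu\in\Prob(\Omega)}\int_\Omega\cA\,d\mu,&
\text{subject to }&\begin{cases}(e_0,e_1)\#\mu=(s_*,s^*)\#\Leb,\\ e_t\#\mu=\Leb\ \text{ for all }t\in[0,1].\end{cases}
\end{align}
We assume that $\cD$ is finite, as is always the case on a cube \cite{Bre89}.

The pressure is the multiplier of the second constraint \cite{Bre93}. We call it \emph{regular} if some minimizer of \eqref{eq:Relaxed} is concentrated on solutions of
\begin{equation}
\label{eq:Newton}
\ddot\omega(t)=-\nabla p(t,\omega(t)),\qquad\text{with $\nabla p$ Lipschitz on }[0,1]\times X.
\end{equation}
This is a strong assumption on an unknown of the problem. The general estimate of \cite{AF08}, on the torus, only gives $p\in L^2_{\rm loc}(]0,1[,\mathrm{BV})$, and there are pressures which are not of class $C^1$ \cite{Bre13}.

\subsection{The discrete problem and main results}

Let us recall the scheme of Mérigot and Mirebeau \cite{MM16}. The domain is divided into regions $P_1,\dots,P_N$ of measure $1/N$ and diameter at most $C_\cP N^{-1/d}$. The maps which are constant on each region form a subspace $\mM_N\subset\mM$, with orthogonal projection $\mP_N$. The distance from $y\in\mM$ to $\mS$ is a Wasserstein distance \cite{Bre91},
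\[
d_\mS(y):=\inf_{s\in\mS}\|y-s\|=W_2(y\#\Leb,\Leb),
\]
which semi-discrete optimal transport evaluates when $y\in\mM_N$. A chain $m=(m_i)_{i=0}^T\in\mM^{T+1}$ has an action, a boundary defect and an incompressibility defect:
\begin{gather*}
A(m):=T\sum_{0\leq i<T}\|m_{i+1}-m_i\|^2,\\
B(m)^2:=\|m_0-s_*\|^2+\|m_T-s^*\|^2,\qquad I(m)^2:=\frac1T\sum_{0<i<T}d_\mS(m_i)^2.
\end{gather*}
The discrete problem is
\begin{equation}
\label{eq:Scheme}
\cE(T,N,\lambda):=\min_{m\in\mM_N^{T+1}}A(m)+\lambda F(m),\qquad\text{where }F:=B^2+TI^2.
\end{equation}

The main theorem of \cite{MM16} is the estimate $\cE\leq\cD+\cO(T\lambda h_N^2)$. It holds with $h_N=N^{-1/d}$ if the minimizer is a classical flow of class $L^\infty([0,1],H^1)$. For generalized flows it requires a regular pressure and Lipschitz boundary data, and the scale is $h_N=N^{-1/(2d)}$, or $N^{-1/2}\sqrt{\ln N}$ if $d=1$. The loss comes from quantizing the minimizer, whose support may have dimension $2d$. Convergence is deduced by compactness, without a rate, when $T\to\infty$, $T/\lambda\to0$ and $T\lambda h_N^2\to0$.

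The same penalization has since been applied to the Cauchy problem \cite{GM18} and to mean field games \cite{Sar20}. The closest recent work is that of Cances, Mérigot and Nenna \cite{CMN26}, who prove two-sided estimates for multi-marginal transport. Their constants depend on the number of marginals, which here tends to infinity. Their rate is again set by the quantization of an optimal plan, and reduces to that of the marginals for supermodular costs on the line.

Our first result shows that the dimension of the flow is no obstacle, and that nothing needs to be assumed on the pressure. Let
\begin{equation}
\label{eq:Scales}
b_N^2:=\|s_*-\mP_Ns_*\|^2+\|s^*-\mP_Ns^*\|^2,\qquad
h^2:=\begin{cases}N^{-2/d}&\text{if }d\geq3,\\ N^{-1}\ln(2\min\{T,N\})&\text{if }d=2,\\ N^{-2}\min\{T,\sqrt N\}\ln(2N)&\text{if }d=1.\end{cases}
\end{equation}
The constants $c,C>0$ depend only on $X$, $C_\cP$ and an upper bound for $\cD$, and also on $p$ in statements which assume \eqref{eq:Newton}. They never depend on $T,N,\lambda$.

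\begin{theorem}
\label{th:Upper}
For all $s_*,s^*\in\mS$, all $T,N\geq1$ and all $\lambda\geq0$,
\[
\cE(T,N,\lambda)\leq\cD+2\lambda b_N^2+CT\lambda h^2.
\]
If $s_*,s^*\in H^1(X)$, then $b_N=\cO(N^{-1/d})$ and therefore $\cE(T,N,\lambda)\leq\cD+\cO(T\lambda h^2)$.
\end{theorem}

Up to logarithms, and for every $T$, the exponent of the scale thus goes from $\frac1{2d}$ to $\frac1d$ if $d\geq2$, and from $\frac12$ to at least $\frac34$ if $d=1$. To see what is optimal, note that the penalty cannot vanish. Its least value on $\mM_N^{T+1}$ is
\begin{equation}
\label{eq:Q}
Q:=b_N^2+(T-1)q_N^2,\qquad\text{where }q_N:=\min_{y\in\mM_N}d_\mS(y).
\end{equation}
Here $q_N$ is the error of the best approximation of $\Leb$ by $N$ equal Dirac masses, which satisfies $cN^{-1/d}\leq q_N\leq C_\cP N^{-1/d}$. Since $\cE\geq\lambda Q$ for all $\lambda$, the scale $h$ cannot be improved when $d\geq3$ and $T\geq2$, nor can its power of $N$ when $d=2$.

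Our second result states that $\lambda Q$ is the only part of the error which grows without bound with $\lambda$.

\begin{theorem}
\label{th:TwoSided}
Let $X$ be a box, or a convex domain with $C^\infty$ boundary. Let $s_*,s^*\in\mS$, let $T,N,\lambda\geq1$, and set $\kappa:=\min\{T,\lambda\}$. Then any minimizer $m$ of \eqref{eq:Scheme} satisfies
\[
\big|\cE(T,N,\lambda)-\lambda Q-\cD\big|+\big|A(m)-\cD\big|\leq C\big(\kappa\,(b_N^2+Th^2)+R\big),
\]
\begin{itemize}
\item (General estimate) with $R=\kappa^{-\frac2{d+2}}$, under no further assumption.
\item (Regular estimate) with $R=T^{-2}+\lambda^{-1}+b_N$, if the pressure is regular.
\end{itemize}
\end{theorem}

Both test domains of \cite{MM16}, the square and the disk, are covered. For $H^1$ boundary data and $d\geq2$ we get rates for the fully discrete scheme, to be multiplied by $\ln N$ if $d=2$:
\begin{align*}
|A(m)-\cD|&=\cO\big(N^{-\frac2{d(d+3)}}\big)&&\text{for }T\approx N^{\frac{d+2}{d(d+3)}}\text{ and any }\lambda\geq T,&&\text{in general,}\\
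|A(m)-\cD|&=\cO\big(N^{-\frac1d}\big)&&\text{for }T\approx N^{\frac1{2d}}\text{ and any }\lambda\geq N^{\frac1d},&&\text{for a regular pressure.}
\end{align*}

A chain $m\in\mM_N^{T+1}$ defines, by linear interpolation in time, one path for each region $P_j$. We call \emph{flow of $m$} the uniform probability on these $N$ paths. The next corollary shows that the flows of the minimizers can converge even when the energy $\cE$ tends to infinity.

\begin{corollary}
\label{cor:Convergence}
Let $X$ be as in Theorem \ref{th:TwoSided}, and consider a sequence of parameters with $T,\lambda\to\infty$.
\begin{itemize}
\item (Flows) If $\min\{T,\lambda\}(b_N^2+Th^2)\to0$, then the flows of the minimizers of \eqref{eq:Scheme} are weak-* relatively compact, and all their limit points minimize \eqref{eq:Relaxed}.
\item (Energy) If $d\geq3$, then $\cE(T,N,\lambda)\to\cD$ if and only if $\lambda(b_N^2+TN^{-2/d})\to0$.
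\end{itemize}
\end{corollary}

\paragraph{Outline.} In \S\ref{sec:Upper} we prove Theorem \ref{th:Upper} by drawing correlated random paths from a minimizer. In \S\ref{sec:Lower} we bound from below the action of any almost incompressible chain. The two results are combined in \S\ref{sec:Error}, which contains the proofs of Theorem \ref{th:TwoSided} and Corollary \ref{cor:Convergence}.

\begin{remark}[Limits of the results]
The terms $T^{-2}$ and $\lambda^{-1}$ of the regular estimate are sharp, see Remark \ref{rem:Sharp}. We do not know whether the exponent $\frac2{d+2}$, the logarithm for $d=2$, or the scale $h$ for $d=1$ are optimal. For $d\leq2$ the classical estimate of \cite{MM16}, when it applies, remains better than Theorem \ref{th:Upper}. All statements concern global minimizers of the non-convex problem \eqref{eq:Scheme}.
\end{remark}

\section{Sampling analysis}
\label{sec:Upper}

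The penalty only involves the endpoints of the particles and their distribution at each time. It is therefore unnecessary to approximate a minimizer in the space of paths, and it suffices to draw $N$ paths from it. Independent draws are enough if $d\geq3$. They would lose a factor $\ln N$ in the plane, even for bounded $T$ \cite{AKT84}, and a power of $N$ on the line. We introduce a better coupling in \S\ref{subsec:Selection}, and apply it in \S\ref{subsec:Chain}.

\subsection{Balanced selection of paths}
\label{subsec:Selection}

The following lemma adapts the iterated rounding of Beck and Fiala \cite{BF81}, in the martingale form found in \cite{BDGL18,Ban19}. Let $\cK$ be the set of powers of two $k$ with $1\leq k<2N$.

\begin{lemma}
\label{lem:Selection}
Let $\mu_1,\dots,\mu_N\in\Prob(\Omega)$. Let $V$ be a bounded measurable map from $\Omega$ to a separable Hilbert space $\mH$, and let $w\geq1$ be integrable for each $\mu_j$. Assume that for each $k\in\cK$ there are a subspace $E_k\subset\mH$ and a number $\alpha_k>0$ such that
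\[
\dim E_k\leq k/4,\qquad\dist(V(\omega),E_k)^2\leq\alpha_k\,w(\omega)\quad\text{for all }\omega.
\]
Then there are random paths $\omega_1,\dots,\omega_N$, with respective laws $\mu_1,\dots,\mu_N$, such that
\begin{equation}
\label{eq:Selection}
\mE\,\bigg\|\sum_{j=1}^N\Big(V(\omega_j)-\int V d\mu_j\Big)\bigg\|_\mH^2\leq5\sum_{k\in\cK}\alpha_k\;\mE\max_{\#J\leq k}\sum_{j\in J}w(\omega_j).
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $\mu_j=\sum_{a\in\Lambda_j}x^0_a\delta_{\omega^a}$, where the index sets $\Lambda_j$ are finite and disjoint. For $x=(x_a)$ put $Sx:=\sum_ax_aV(\omega^a)$ and $|x|_w^2:=\sum_aw(\omega^a)x_a^2$. We construct a martingale, started at $x^0$, in the product of the probability simplices on the sets $\Lambda_j$. Call $j$ \emph{active} if the current state $x$ has at least two positive coordinates in $\Lambda_j$.

Suppose that $n\geq1$ indices are active, and let $k\in\cK$ satisfy $k/2<n\leq k$. For each active $j$ choose two positive coordinates $a\neq a'$ in $\Lambda_j$, and let
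\[
y_j:=(\mathbf 1_a-\mathbf 1_{a'})\big/\sqrt{w(\omega^a)+w(\omega^{a'})}.
\]
These vectors are orthonormal for $|\cdot|_w$, and $\dist(Sy_j,E_k)^2\leq2\alpha_k$. On their span, the non-negative quadratic form $y\mapsto\dist(Sy,E_k)^2$ thus has trace at most $2n\alpha_k$. The condition $Sy\perp E_k$ defines a subspace of this span, of dimension at least $n-k/4>n/2$, on which the form equals $\|Sy\|_\mH^2$. Hence the span contains some $y\neq0$ with
\begin{equation}
\label{eq:Direction}
\|Sy\|_\mH^2\leq4\alpha_k|y|_w^2.
\end{equation}
The line $x+\mR y$ meets the product of simplices in a segment, which has $x$ in its interior. We move to one of its two ends, with the probabilities for which the mean position is $x$.

Each move creates a zero coordinate and keeps the previous ones. After a bounded number of moves no index is active, and the state selects one path $\omega_j$ for each $j$. Its law is $\mu_j$, by the martingale property. Let $J_k$ be the active set at the first time when it has at most $k$ elements. Later moves $\Delta x$ only affect the coordinates in $\bigcup_{j\in J_k}\Lambda_j$, so that by orthogonality of martingale increments
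\[
\mE\sum_{\text{later moves}}|\Delta x|_w^2\leq\mE\sum_{j\in J_k}\sum_{a\in\Lambda_j}w(\omega^a)(x_a^{\rm final})^2=\mE\sum_{j\in J_k}w(\omega_j).
\]
The left-hand side of \eqref{eq:Selection} equals $\mE\sum\|S\Delta x\|_\mH^2$, the sum being over all moves. Grouping them according to $k$ and using \eqref{eq:Direction}, we get \eqref{eq:Selection} with the constant $4$.

In general, replace each $\mu_j$ with the empirical measure of $L$ independent samples, and apply the construction conditionally on the samples. The choices involved are finite dimensional and can be made measurably. The law of $\omega_j$ is still $\mu_j$. The sampling error is orthogonal to the martingale increments, and adds at most $N\sup\|V\|_\mH^2/L$ to the left-hand side. This is less than $\alpha_1$ for $L$ large.
\end{proof}

\subsection{Energy of a random chain}
\label{subsec:Chain}

\begin{proposition}
\label{prop:Chain}
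There is a random chain $m\in\mM_N^{T+1}$ such that
\[
\mE A(m)\leq\cD,\qquad\mE B(m)^2=2b_N^2,\qquad\mE I(m)^2\leq Ch^2.
\]
\end{proposition}

The proof takes the rest of this section. Let $\mu$ minimize \eqref{eq:Relaxed}, and let $(\mu^{x,y})$ be its disintegration with respect to $(e_0,e_1)$. Define
\[
\mu_j:=N\int_{P_j}\mu^{s_*(x),s^*(x)}\,dx,\qquad\text{so that}\quad\frac1N\sum_{j=1}^N\mu_j=\mu.
\]
Given random paths $\omega_j$ of law $\mu_j$, we let $m_i$ take the value $\omega_j(t_i)$ on $P_j$, where $t_i:=i/T$.

\paragraph{Action and boundary defect.} Their expectations do not depend on the coupling of the paths. The Cauchy-Schwarz inequality gives $A(m)\leq\frac1N\sum_j\cA(\omega_j)$, whose expectation is $\cD$. The point $\omega_j(0)$ is distributed as $s_*(x')$ with $x'$ uniform in $P_j$, hence
\begin{equation}
\label{eq:Boundary}
\mE\|m_0-s_*\|^2=N\sum_{j=1}^N\int_{P_j}\int_{P_j}|s_*(x')-s_*(x)|^2dx'dx=2\|s_*-\mP_Ns_*\|^2.
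\end{equation}
The final time is treated in the same way.

\paragraph{Incompressibility defect, $d\geq2$.} As in \cite{AST19}, we regularize by the heat flow and compare $W_2$ with the $H^{-1}$ norm. Let $\Delta$ be the Neumann Laplacian of $X$. Let $0<\gamma_1\leq\gamma_2\leq\cdots$ be the non-zero eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\psi_n$, and let $G_\sigma:=e^{\sigma^2\Delta}$. For $0<\sigma\leq1$ the kernel of $G_\sigma$ is at most $C\sigma^{-d}\exp(-|x-y|^2/(C\sigma^2))$ \cite[Theorem 3.2.9]{Dav89}. Its second moment and its diagonal values give, for all $\rho\in\Prob(X)$ and $\Gamma>0$,
\begin{equation}
\label{eq:Weyl}
W_2(\rho,G_\sigma\rho)\leq C\sigma,\qquad\sum_{\gamma_n\leq\Gamma}\psi_n(x)^2\leq C\Gamma^{d/2},\qquad\#\{n;\ \gamma_n\leq\Gamma\}\leq C\Gamma^{d/2}.
\end{equation}
Values on $\partial X$ play no role, since the points $\omega_j(t_i)$ are almost surely interior. We also use the inequality $W_2(\rho,\Leb)^2\leq4\sum_n\gamma_n^{-1}(\int\psi_nd\rho)^2$ of \cite{Pey18}, which results from the Benamou-Brenier formula along $(1-t)\Leb+t\rho$. Choose $\sigma:=N^{-1/d}$, $w:=1$ and
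\[
V(\omega):=T^{-1/2}\Big(\gamma_n^{-1/2}e^{-\sigma^2\gamma_n}\psi_n(\omega(t_i))\Big)_{1\leq i\leq T,\ n\geq1}\in\ell^2.
\]
Incompressibility gives $\int Vd\mu=0$, and the triangle inequality gives
\begin{equation}
\label{eq:Defect}
I(m)^2\leq C\sigma^2+8N^{-2}\Big\|\sum_jV(\omega_j)\Big\|_{\ell^2}^2.
\end{equation}
For $\Gamma\geq\gamma_1/2$, splitting the spectrum into dyadic intervals and using \eqref{eq:Weyl}, we obtain
\begin{equation}
\label{eq:Tail}
\sum_{\gamma_n>\Gamma}\frac{e^{-2\sigma^2\gamma_n}}{\gamma_n}\psi_n(x)^2\leq C\sum_{l\geq0}(2^l\Gamma)^{\frac d2-1}e^{-2^{l+1}\sigma^2\Gamma}\leq\begin{cases}CN^{1-2/d}&\text{if }d\geq3,\\ C\ln(2+N/\Gamma)&\text{if }d=2.\end{cases}
\end{equation}

If $d\geq3$, or if $d=2$ and $T\geq N$, we apply Lemma \ref{lem:Selection} with $E_k=\{0\}$. By \eqref{eq:Tail} with $\Gamma=\gamma_1/2$ we can take $\alpha_k=CNh^2$, and then $\sum_kk\alpha_k\leq CN^2h^2$.

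If $d=2$ and $T<N$, let $E_k$ be spanned by the coordinates $(i,n)$ with $\gamma_n\leq\max\{\gamma_1/2,\ ck/T\}$. By \eqref{eq:Weyl} its dimension is at most $k/4$ if $c$ is small. By \eqref{eq:Tail} we can take $\alpha_k=C\ln(5NT/k)$, and then $\sum_kk\alpha_k\leq CN\ln(2T)=CN^2h^2$.

In both cases \eqref{eq:Selection} and \eqref{eq:Defect} yield $\mE I(m)^2\leq Ch^2$.

\paragraph{Incompressibility defect, $d=1$.} We may assume that $X=[0,1]$. If $\rho\in\Prob(X)$ has distribution function $f$, then
\[
W_2(\rho,\Leb)^2=\int_0^1(f^{-1}(u)-u)^2du=\int_0^1(f(x)-x)^2dx,
\]
because the exact form $(u-x)^2d(u-x)$ has zero integral along the completed graph of $f$. Define $V(\omega):=T^{-1/2}(\mathbf 1_{[\omega(t_i),1]})_{1\leq i\leq T}$, an element of the unit ball of $\mH:=L^2([0,1])^T$. Then $N^2\,\mE I(m)^2$ is at most the left-hand side of \eqref{eq:Selection}. Note that $\|\mathbf 1_{[x,1]}-\mathbf 1_{[y,1]}\|^2=|x-y|$. We use two choices of subspaces, with the convention $E_k=\{0\}$ when the integer $n$ below is zero.

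If $T\leq\sqrt N$, let $E_k$ consist of the $T$-tuples of step functions on the uniform grid with $n:=\lfloor k/(4T)\rfloor$ cells. We can take $w=1$ and $\alpha_k=CT/k$, so that \eqref{eq:Selection} is at most $CT\ln(2N)$.

If $T>\sqrt N$, use $n:=\lfloor\sqrt k/2\rfloor$ cells, and require in addition that the step function be the same for all the times $t_i$ in each interval $]\frac{l-1}n,\frac ln]$. Then $\dim E_k\leq n^2\leq k/4$. Each such interval contains at most $T/n$ times $t_i$ besides its first one. Replacing the positions $\omega(t_i)$ with a grid point nearest to the first of them, we find
\[
\dist(V(\omega),E_k)^2\leq Ck^{-1/2}w(\omega),\qquad\text{where }w(\omega):=1+\int_0^1|\dot\omega|\,dt.
\]
Since $\mE\sum_jw(\omega_j)^2\leq2N(1+\cD)$, the Cauchy-Schwarz inequality bounds the expected maximum in \eqref{eq:Selection} by $C\sqrt{kN}$. Thus \eqref{eq:Selection} is at most $C\sqrt N\ln(2N)$. This proves Proposition \ref{prop:Chain}. \qed

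\paragraph{Proof of Theorem \ref{th:Upper}.} The minimum $\cE$ is at most $\mE[A(m)+\lambda F(m)]$, which gives the estimate. If $s_*\in H^1(X)$, extend it to $H^1(\mR^d)$. The double integrals in \eqref{eq:Boundary} only involve increments $z=x'-x$ with $|z|\leq C_\cP N^{-1/d}$, and $\|s_*(\cdot+z)-s_*\|\leq C|z|\,\|s_*\|_{H^1}$. Integration in $z$ bounds \eqref{eq:Boundary} by $CN^{-2/d}\|s_*\|_{H^1}^2$. The same holds for $s^*$, and $N^{-1/d}\leq Ch$ in every dimension. \qed

\section{Variational analysis}
\label{sec:Lower}

From now on $X$ is a box or a smooth convex domain. We show that a chain gains little action by being incompressible only approximately, and only at the times $t_i$. The number of particles plays no role in this section.

\begin{proposition}
\label{prop:Lower}
Let $m\in\mM^{T+1}$ be any chain.
\begin{itemize}
\item (General estimate) For all $0<\kappa\leq T$ one has $A(m)+\kappa F(m)\geq\cD-C\kappa^{-\frac2{d+2}}$.
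\item (Regular estimate) If the pressure is regular, then $A(m)\geq\cD-C\big(T^{-2}+B(m)+I(m)\big)$.
\end{itemize}
\end{proposition}

Comparisons between the geodesic and $L^2$ distances, such as the sharp Shnirelman inequality \cite{SZ24}, lose a multiplicative constant, whereas we need the coefficient $1$ in front of $\cD$. We diffuse the particles and then correct their density. This idea is due to Shnirelman \cite{Shn94}, and Baradat \cite{Bar19} used it to show that $\cD$ is H\"older continuous in the endpoints on the torus. A heat flow of variable duration is applied to generalized flows in \cite{BM20}. Here the correction is only performed to first order, around an exact minimizer. This removes the time derivative of the density from the estimate.

\subsection{Action of a diffused path}

We keep the notation $G_\sigma=e^{\sigma^2\Delta}$, and $\Delta^{-1}$ acts on functions of zero mean. A convex body is an $\mathrm{RCD}^*(0,d)$ space, whose heat flow is the Neumann one. Hence by \cite[Theorem 3]{EKS15}, for all $x,x'\in X$ and $\sigma,\sigma'\geq0$,
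\begin{equation}
\label{eq:Contraction}
W_2(G_\sigma\delta_x,G_{\sigma'}\delta_{x'})^2\leq|x-x'|^2+2d\,(\sigma-\sigma')^2.
\end{equation}
For $0<\sigma\leq1$ and $f$ of zero mean, elliptic regularity (cosine series on a box) and the spectral theorem give $\|G_\sigma f\|_{H^n}+\|\Delta^{-1}G_\sigma f\|_{H^{n+2}}\leq C_n\sigma^{-n}\|f\|$ for all $n\geq0$. In particular the heat kernel is smooth up to the boundary. Together with the Sobolev inequality $\|g\|_\infty\leq C\sigma^{-d/2}(\|g\|+\sigma^n\|g\|_{H^n})$, for a fixed $n>d/2$, this yields
\begin{equation}
\label{eq:Smoothing}
\sigma\|\nabla G_\sigma f\|+\sigma^{2+\frac d2}\|\nabla^2G_\sigma f\|_\infty+\sigma^{\frac d2}\|\nabla^2\Delta^{-1}G_\sigma f\|_\infty\leq C\|f\|.
\end{equation}

The next lemma is a form of the multiplier inequality for the pressure \cite{Bre93,AF09}, in which the pressure need not appear.

\begin{lemma}
\label{lem:Variation}
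Let $\Theta\geq1$, and let $(M_t)_{t\in[0,\Theta]}$ be a continuous piecewise affine path of maps $X\to X$, equal to $s_*$ near $t=0$ and to $s^*$ near $t=\Theta$. Let $\sigma:[0,\Theta]\to[0,1]$ be Lipschitz and vanish exactly at $0$ and $\Theta$. Set
\[
r_t:=G_{\sigma(t)}(M_t\#\Leb)-1,\qquad\phi_t:=\Delta^{-1}r_t,\qquad\cJ:=\int_0^\Theta\big(\|\dot M_t\|^2+2d\,\dot\sigma(t)^2\big)dt.
\]
Then
\begin{equation}
\label{eq:Variation}
\cJ\geq\cD-\cD\,(\Theta-1)-2\cD\int_0^\Theta\|\nabla^2\phi_t\|_\infty dt.
\end{equation}
If $\Theta=1$ and the pressure is regular, then also $\cJ\geq\cD+2\int_0^1\int_Xp(t,x)\,r_t(x)\,dx\,dt$.
\end{lemma}

\begin{proof}
Assume first that $\Theta=1$. By \eqref{eq:Contraction}, for each $x$ the curve $t\mapsto G_{\sigma(t)}\delta_{M_t(x)}$ has squared $W_2$-speed at most $|\dot M_t(x)|^2+2d\,\dot\sigma^2$. By the superposition principle \cite{Lis07}, it is the curve of marginals of some $\nu_x\in\Prob(\Omega)$ whose action is at most the time integral of this quantity. These conditions define a compact set of pairs (vertices of $t\mapsto M_t(x)$, measure $\nu_x$), so that $\nu_x$ can be selected measurably. The flow $\nu:=\int_X\nu_x\,dx$ satisfies the endpoint constraint of \eqref{eq:Relaxed}, has densities $1+r_t$, and has action at most $\cJ$.

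Since $G_\sigma$ preserves $\Leb$, the function $\phi_t$ vanishes near $t=0$ and $t=1$. Elsewhere $\sigma$ is bounded below, so that $t\mapsto\phi_t$ is Lipschitz with values in every space $H^n(X)$.

Let $\mu$ minimize \eqref{eq:Relaxed}. For small $\ve>0$ the mixture $(1-\ve)\mu+\ve\nu$ has densities $1+\ve r_t$, which we correct by Moser's method \cite{Mos65}. For fixed $t$, let $\Psi_t$ be the flow from $\theta=0$ to $\theta=1$ of the vector field
\[
u_\theta:=\ve\nabla\phi_t/\rho_\theta,\qquad\text{where }\rho_\theta:=1+\ve(1-\theta)r_t.
\]
This field is tangent to the boundary (to each face, for a box), and $\partial_\theta\rho_\theta+\diver(\rho_\theta u_\theta)=0$. Hence $\Psi_t$ maps $X$ to itself and sends $(1+\ve r_t)\Leb$ to $\Leb$. Moreover $\Psi_0=\Psi_1=\Id$. By the regularity of $\phi$ and Gronwall's lemma, $\Psi_t-\Id-\ve\nabla\phi_t$ has Lipschitz constant $\cO(\ve^2)$ in $(t,x)$, with a constant depending on $\phi$. The path $t\mapsto\Psi_t(\omega(t))$ therefore has action
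\[
\cA(\omega)+2\ve\cL(\omega)+\cO\big(\ve^2(1+\cA(\omega))\big),\qquad\text{where }\cL(\omega):=\int_0^1\dot\omega(t)\cdot\frac d{dt}\big[\nabla\phi_t(\omega(t))\big]dt.
\]
The image of the mixture by this transformation is admissible in \eqref{eq:Relaxed}. Consequently $\cD\leq(1-\ve)\cD+\ve\cJ+2\ve\int\cL\,d\mu+\cO(\ve^2)$, and letting $\ve\to0$ gives
\begin{equation}
\label{eq:FirstOrder}
\cJ\geq\cD-2\int_\Omega\cL\,d\mu.
\end{equation}
Under \eqref{eq:Newton}, integrations by parts in time and then in space give $\int\cL\,d\mu=\iint\nabla p\cdot\nabla\phi=-\iint p\,r$, which is the last claim.

In general, the integrand of $\cL$ is $\dot\omega\cdot\nabla\partial_t\phi_t(\omega)+\dot\omega\cdot\nabla^2\phi_t(\omega)\dot\omega$. Differentiating the constraint $e_t\#\mu=\Leb$ shows that, for almost every $t$, one has $\int\dot\omega(t)\cdot\nabla g(\omega(t))\,d\mu=0$ for all $g$ in a countable dense subset of $C^1(X)$, hence for all $g\in C^1(X)$. The first term thus has zero integral.

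For the second term we use that $v(t)^2:=\int|\dot\omega(t)|^2d\mu$ equals $\cD$ almost everywhere. Indeed, the change of time with derivative proportional to $v+\ve$ gives an admissible flow of action $\int(v+\ve)\int v^2/(v+\ve)$. Letting $\ve\to0$ we get $\int v^2\leq(\int v)^2$, so that $v$ is constant. Hence \eqref{eq:FirstOrder} implies \eqref{eq:Variation} for $\Theta=1$.

For $\Theta\geq1$, rescaling time gives $\cJ\geq\cD/\Theta-2\cD\,\Theta^{-2}\int_0^\Theta\|\nabla^2\phi_t\|_\infty dt$, and $1/\Theta\geq1-(\Theta-1)$.
\end{proof}

It remains to estimate $\phi_t$. The length of a step only enters at second order.

\begin{lemma}
\label{lem:Segment}
Let $y,y'\in\mM$ take values in $X$. Let $a:=\max\{d_\mS(y),d_\mS(y')\}$, $\ell:=\|y-y'\|$, and $\rho:=((1-\theta)y+\theta y')\#\Leb$ with $0\leq\theta\leq1$. Then for all $g\in C^{1,1}(X)$
\begin{equation}
\label{eq:Taylor}
\Big|\int g\,d(\rho-\Leb)\Big|\leq a\|\nabla g\|+(a^2+\ell^2)\|\nabla^2g\|_\infty.
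\end{equation}
Furthermore, for $0<\sigma\leq1$ and $K:=\sigma^{-d-2}$,
\begin{equation}
\label{eq:Hessian}
\|\nabla^2\Delta^{-1}(G_\sigma\rho-1)\|_\infty\leq C\big(a\sqrt K+(a^2+\ell^2)K\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $X$ is convex, $\int g\,d\rho$ differs from $(1-\theta)\int_Xg(y)+\theta\int_Xg(y')$ by at most $\frac18\ell^2\|\nabla^2g\|_\infty$. For any $s\in\mS$, a Taylor expansion at $s(x)$ gives
\[
\Big|\int_Xg(y)-\int_Xg\Big|=\Big|\int_X\big(g(y)-g(s)\big)\Big|\leq\|\nabla g\|\,\|y-s\|+\tfrac12\|\nabla^2g\|_\infty\|y-s\|^2.
\]
We take the infimum over $s$, do the same for $y'$, and obtain \eqref{eq:Taylor}.

Let $\sigma':=\sigma/\sqrt2$. Applying \eqref{eq:Taylor} to $g=G_{\sigma'}f$ with $\|f\|\leq1$, and using \eqref{eq:Smoothing}, we get
\[
\|G_{\sigma'}\rho-1\|\leq C\big(a\sigma^{-1}+(a^2+\ell^2)\sigma^{-2-\frac d2}\big).
\]
Since $G_\sigma\rho-1=G_{\sigma'}(G_{\sigma'}\rho-1)$, the last term of \eqref{eq:Smoothing} gives \eqref{eq:Hessian}.
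\end{proof}

\subsection{Lower estimate for an arbitrary pressure}

We prove the general estimate of Proposition \ref{prop:Lower}. Composing each $m_i$ with the projection $\Pi_X$ onto the convex set $X$ increases neither $A$ nor $F$, so we assume that $m_i$ takes values in $X$. Let $\eta\in\,]0,1]$ be a constant, fixed at the end, and define $\ve$ by
\[
\ve^{-d-2}=\eta\kappa^2.
\]
We may assume that $\kappa\geq8$ and $\ve\leq1/2$. Otherwise $\kappa$ is bounded, and the estimate holds with $C$ large because its right-hand side is negative.

\paragraph{Choice of the path.} Extend the chain by $m_{-1}:=s_*$ and $m_{T+1}:=s^*$. For $-1\leq i\leq T$ let
\[
\ell_i:=\|m_{i+1}-m_i\|,\qquad a_i:=\max\{d_\mS(m_i),d_\mS(m_{i+1})\},\qquad\tau_i:=\begin{cases}1/T&\text{if }0\leq i<T,\\2/\kappa&\text{if }i\in\{-1,T\}.\end{cases}
\]
Then $\tau_i\leq2/\kappa$, $\sum_ia_i^2\leq2F(m)$, and $\sum_i\ell_i^2/\tau_i\leq A(m)+\frac\kappa2F(m)$.

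Call the step $i$ \emph{fast} if $\ell_i^2>4\cD\tau_i^2$, and let $U$ be the sum of $\ell_i^2/\tau_i$ over the fast steps. We slow these steps down, and the action saved will pay for their large density error. The path $M$ stays at $s_*$ for a time $\ve$. It then goes through the steps affinely, in time $2\tau_i$ for the fast ones and $\tau_i$ for the others. It finally stays at $s^*$ for a time $\ve$. Its duration $\Theta$ lies in $[1,4]$, and
\begin{align}
\label{eq:Path}
\int_0^\Theta\|\dot M_t\|^2dt&\leq A(m)+\frac\kappa2F(m)-\frac U2,&\cD\,(\Theta-1)&\leq\cD\Big(2\ve+\frac4\kappa\Big)+\frac U4.
\end{align}

\paragraph{Choice of the diffusion.} With $u:=\min\{t,\Theta-t\}$, let
\[
\sigma(t):=\min\{u,\ \ve^{3/5}u^{2/5}\}\leq1,\qquad K(t):=\sigma(t)^{-d-2}.
\]
For $u\geq\ve$ one has $\sigma=\ve(u/\ve)^{2/5}$. Since $\int_1^\infty z^{-6/5}dz=5$ and $\frac25(d+2)\geq\frac65$, we find
\begin{equation}
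\label{eq:Sigma}
\int_0^\Theta\dot\sigma^2dt\leq4\ve,\qquad K\leq\eta\kappa^2\ \text{ on }[\ve,\Theta-\ve],\qquad\int_\ve^{\Theta-\ve}K\,dt\leq10\,\ve\,\eta\kappa^2.
\end{equation}

\paragraph{Bound on the density error.} The function $\phi_t$ vanishes outside $[\ve,\Theta-\ve]$. During the step $i$, by \eqref{eq:Hessian}, \eqref{eq:Sigma} and Young's inequality,
\[
\|\nabla^2\phi_t\|_\infty\leq C\Big(\eta\kappa^2a_i^2+\frac{K(t)}{\eta\kappa^2}+\ell_i^2K(t)\Big).
\]
We integrate the three terms in time. Each step lasts at most $4/\kappa$, so the first term contributes at most $8\eta\kappa F(m)$. The second contributes at most $10\ve$. On the steps which are not fast $\ell_i^2\leq16\cD/\kappa^2$, and the third term contributes at most $160\,\cD\ve$. On the fast steps it contributes at most $\sum_{\rm fast}2\tau_i\eta\kappa^2\ell_i^2\leq8\eta U$. Thus, with $C_1$ independent of $\eta$,
\begin{equation}
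\label{eq:DensityError}
2\cD\int_0^\Theta\|\nabla^2\phi_t\|_\infty dt\leq C_1\big(\eta\kappa F(m)+\eta U+\ve\big).
\end{equation}

\paragraph{Conclusion.} Inserting \eqref{eq:Path}, \eqref{eq:Sigma} and \eqref{eq:DensityError} in \eqref{eq:Variation} gives
\[
A(m)+\Big(\frac12+C_1\eta\Big)\kappa F(m)\geq\cD+\Big(\frac14-C_1\eta\Big)U-C\Big(\ve+\frac1\kappa\Big).
\]
We fix $\eta$ so that $C_1\eta\leq1/4$. Then $\ve+1/\kappa\leq C\kappa^{-2/(d+2)}$, and the estimate follows. \qed

\begin{remark}[Time discretization alone]
Let $\cD_T\leq\cD$ be the value of \eqref{eq:Relaxed} when incompressibility is only imposed at the times $i/T$. This multi-marginal problem is also the starting point of the entropic method of \cite{BCN19}. Any admissible plan on $X^{T+1}$ is the law of a chain in $\mS^{T+1}$, and $\cD$ only depends on the joint law of its two endpoints. Proposition \ref{prop:Lower} with $F=0$ therefore gives $0\leq\cD-\cD_T\leq CT^{-2/(d+2)}$, for arbitrary boundary data.
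\end{remark}

\subsection{Lower estimate for a regular pressure}

We normalize $p(t,\cdot)$ to have zero mean. Let $(M_t)_{t\in[0,1]}$ be any continuous piecewise affine path of maps $X\to X$ from $s_*$ to $s^*$. Run it on $[\ve,1-\ve]$, extend it by constants, and apply the last claim of Lemma \ref{lem:Variation} with $\sigma(t)=\min\{t,1-t,\ve\}$. Since $p$ is continuous, letting $\ve\to0$ gives
\begin{equation}
\label{eq:Calibration}
\int_0^1\|\dot M_t\|^2dt\geq\cD+2\int_0^1\int_Xp(t,M_t(x))\,dx\,dt.
\end{equation}
To prove the regular estimate we may assume that $A(m)\leq\cD$ and $B(m)\leq1$. The chain
\[
m_i':=\Pi_X\circ\big(m_i+(1-t_i)(s_*-m_0)+t_i(s^*-m_T)\big)
\]
goes from $s_*$ to $s^*$, and $d_\mS(m_i')\leq d_\mS(m_i)+B(m)$. Also $\sqrt{A(m')}\leq\sqrt{A(m)}+\sqrt2B(m)$, so that $A(m')\leq A(m)+CB(m)\leq C$. Apply \eqref{eq:Calibration} to the linear interpolation of $m'$, and \eqref{eq:Taylor} to $g=p(t,\cdot)$. Since $d_\mS(m'_i)$ is at most the diameter of $X$, we obtain
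\[
A(m')\geq\cD-\frac CT\sum_{0\leq i<T}\big(d_\mS(m_i')+\|m'_{i+1}-m'_i\|^2\big)\geq\cD-C\big(I(m)+B(m)+T^{-2}\big).
\]
This completes the proof of Proposition \ref{prop:Lower}. \qed

\section{Error analysis}
\label{sec:Error}

We prove Theorem \ref{th:TwoSided} in \S\ref{subsec:Expansion}, and Corollary \ref{cor:Convergence} in \S\ref{subsec:Convergence}. Let $\kappa=\min\{T,\lambda\}$, and set
\[
\beta:=b_N^2+Th^2,\qquad\xi:=\kappa\beta+R,\qquad Z:=F-Q.
\]
We have $q_N\leq Ch$ and $Q\leq C\beta$. In the regular case we also have
\begin{equation}
\label{eq:hAbsorbed}
2h\leq\kappa Th^2+\frac1{\kappa T}\leq\kappa\beta+T^{-2}+\lambda^{-1}\leq\xi.
\end{equation}

\subsection{Expansion of the discrete energy}
\label{subsec:Expansion}

\begin{lemma}
\label{lem:Below}
Every $m\in\mM_N^{T+1}$ satisfies $Z(m)\geq0$ and $A(m)+\frac\lambda2Z(m)\geq\cD-C\xi$.
\end{lemma}

\begin{proof}
One has $Z=(B^2-b_N^2)+\sum_{0<i<T}(d_\mS(m_i)^2-q_N^2)$, and each term is non-negative. In the general case we write $A+\frac\lambda2Z\geq A+\frac\kappa2F-\frac\kappa2Q$, and apply Proposition \ref{prop:Lower} with $\kappa/2$. In the regular case we insert $B\leq b_N+\sqrt Z$ and $I\leq q_N+\sqrt Z$ in Proposition \ref{prop:Lower}. We conclude with $2C\sqrt Z\leq\frac\lambda2Z+2C^2/\lambda$ and \eqref{eq:hAbsorbed}.
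\end{proof}

For the opposite bound, when $\lambda$ is large, we move the random chain of \S\ref{sec:Upper} to a chain whose penalty is exactly $Q$. The first order change of the action is not obviously small. But if it were large and positive, then the opposite displacement would contradict Proposition \ref{prop:Lower}.

\begin{lemma}
\label{lem:Above}
One has $\cE(T,N,\lambda)-\lambda Q\leq\cD+C\xi$.
\end{lemma}

\begin{proof}
If $\lambda\leq T$ this follows from Theorem \ref{th:Upper}, so let $\kappa=T$. Let $m$ be the random chain of Proposition \ref{prop:Chain}, for which $\mE F(m)\leq C\beta$, and let $y\in\mM_N$ satisfy $d_\mS(y)=q_N$. Set $\hat m_0:=\mP_Ns_*$ and $\hat m_T:=\mP_Ns^*$. For $0<i<T$, let $\hat m_i$ be closest to $m_i$ among the maps obtained by permuting the $N$ values of $y$. Then $F(\hat m)=Q$, so that $\cE-\lambda Q\leq\mE A(\hat m)$.

Let $u:=\hat m-m$. Optimal transport between two sums of $N$ equal Dirac masses is achieved by a permutation, hence for $0<i<T$
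\[
\|u_i\|=W_2(m_i\#\Leb,y\#\Leb)\leq d_\mS(m_i)+q_N\leq2d_\mS(m_i).
\]
Also $\|u_0\|=\|\mP_N(s_*-m_0)\|\leq\|s_*-m_0\|$, and likewise for $u_T$. It follows that
\[
A(u)\leq4T\sum_i\|u_i\|^2\leq16\,TF(m),\qquad B(m-u)\leq2B(m),\qquad I(m-u)\leq3I(m).
\]
Since $A$ is a quadratic form,
\begin{equation}
\label{eq:Parallelogram}
\mE A(\hat m)=\mE\big[2A(m)+2A(u)-A(m-u)\big]\leq2\cD+CT\beta-\mE A(m-u).
\end{equation}
We apply Proposition \ref{prop:Lower} to $m-u$. In the general case, $\mE A(m-u)\geq\cD-9T\,\mE F(m)-CT^{-2/(d+2)}$. In the regular case, $\mE A(m-u)\geq\cD-C(T^{-2}+b_N+h)$. Both bounds are at least $\cD-C\xi$, by \eqref{eq:hAbsorbed} for the second one, and \eqref{eq:Parallelogram} concludes the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{th:TwoSided}.} For a minimizer $m$, the two lemmas give
\[
\cD-C\xi\leq A(m)+\tfrac\lambda2Z(m)\leq A(m)+\lambda Z(m)=\cE-\lambda Q\leq\cD+C\xi.
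\]
This bounds $|\cE-\lambda Q-\cD|$. It also shows that
\begin{equation}
\label{eq:Z}
0\leq\lambda Z(m)\leq4C\xi,
\end{equation}
and the bound on $|A(m)-\cD|$ follows. \qed

\begin{remark}[Sharpness in $T$ and $\lambda$]
\label{rem:Sharp}
Let $X$ be the unit disk, $s_*=\Id$, and let $s^*$ be the rotation of angle $1$. The rigid rotation is minimizing \cite{Bre89}, with $p=|x|^2/2$ and $\cD=1/2$. Let $\lambda\geq1$ and $\ve:=1/(\lambda+2)$. The chain of rotations with equally spaced angles from $\ve$ to $1-\ve$ satisfies
\[
A+\lambda F=2T^2\sin^2\frac{1-2\ve}{2T}+4\lambda\sin^2\frac\ve2\leq\frac12-\frac1{\lambda+2}-\frac c{T^2}.
\]
Projecting it onto $\mM_N$, we get $\limsup_{N\to\infty}(\cE-\lambda Q-\cD)\leq-c(T^{-2}+\lambda^{-1})$. This matches the regular estimate.
\end{remark}

\subsection{Convergence of the flows and of the energy}
\label{subsec:Convergence}

A minimizer $m$ takes values in $X$, since composing it with $\Pi_X$ would otherwise strictly decrease the penalty. Its flow $\mu_m$ thus belongs to $\Prob(\Omega)$, and has action $A(m)$.

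Under the first assumption of Corollary \ref{cor:Convergence} we have $\xi\to0$ and $Q\to0$. Therefore $A(m)\to\cD$, and $F(m)\to0$ by \eqref{eq:Z}. The sublevel sets of $\cA$ are compact in $\Omega$, so the flows are tight. For all $t\in[0,1]$,
\[
W_2(e_t\#\mu_m,\Leb)\leq\sqrt{F(m)}+\sqrt{A(m)/T},\qquad W_2\big((e_0,e_1)\#\mu_m,(s_*,s^*)\#\Leb\big)\leq B(m).
\]
Every limit point is thus admissible in \eqref{eq:Relaxed}. Its action is at most $\cD$ by lower semi-continuity, so it is a minimizer.

For the second point, write $\cE\geq A(m)+\frac\kappa2F(m)+\frac\lambda2Q$. Proposition \ref{prop:Lower} and Theorem \ref{th:Upper} give
\[
\tfrac12\lambda Q-C\kappa^{-\frac2{d+2}}\leq\cE(T,N,\lambda)-\cD\leq C\lambda\beta.
\]
If $d\geq3$ and $T\geq2$, then $Q\geq c\beta$ and $\beta=b_N^2+TN^{-2/d}$, which proves the equivalence. \qed

\end{document}
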